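\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\torus}{(\C^{*})^{m}}
\newcommand{\xinf}{\|x\|_{\infty}}
\newcommand{\prf}{\noindent {\bf Proof. }}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\begin{center}
\large
{\bf ASYMPTOTICALLY OPTIMAL MULTIPLIERS FOR THE THEOREMS OF CAUCHY AND PELLET IN SEVERAL VARIABLES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the degree needed to exclude zeros by the dominant-term test of Cauchy and Pellet in several variables.
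If a point has distance at least $\eps \in (0,1]$, in the maximum norm, from the amoeba of an algebraic set in $\C^{m}$ of dimension $k<m$ and
degree $D$, then a Laurent polynomial that vanishes on the set and has degree at most $(k\log(1/\eps)+Cm^{3}D)/\eps$ passes the test at that point.
For fixed $m$, $k \geq 1$, and $D>k$, the degree required in the worst case is asymptotic to $\frac{k}{2}\eps^{-1}\log(1/\eps)$ as $\eps \to 0$.
This is an effective form of Purbhoo's Nullstellensatz for amoebas in every codimension. For one polynomial of degree $n$ with nonzero constant term,
we give explicit multipliers that never worsen its Cauchy radius and, when $n \geq m \geq 2$, improve it at the optimal worst-case rate.
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 30C15, 32A60, 14Q20, 32W05
\end{abstract}

\section{Introduction}
\label{introduction}

A polynomial cannot vanish on a circle $|z|=t$ on which the modulus of one of its terms exceeds the sum of the moduli of the others.
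For the leading term, this observation gives Cauchy's classical bound on the zeros, known as the \emph{Cauchy radius}, and for an intermediate
term it underlies Pellet's theorem (\cite[Sections~27 and~28]{Marden}). The test can be strengthened by applying it to a multiple of the polynomial.
Rahman and Schmeisser (\cite[Theorem~8.3.1]{RS}) found a multiplier that never increases the Cauchy radius, and Melman (\cite{Melman}) found further ones,
for both scalar and matrix polynomials. This raises the question of what multipliers of a given degree can achieve at all.
We study that question for polynomials and polynomial systems in any number of variables.

Let $\Log z=(\log|z_{1}|,\dots,\log|z_{m}|)$. The \emph{amoeba} of an algebraic set $V \subset \C^{m}$ is $\Log(V \cap \torus)$, and distances to it will be
measured in the maximum norm. The \emph{degree} of a Laurent polynomial $g=\sum g_{\alpha}z^{\alpha}$ is the largest value of
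$|\alpha|=|\alpha_{1}|+\dots+|\alpha_{m}|$ for which $g_{\alpha} \neq 0$. We say that $g$ is \emph{dominant} at $y \in \R^{m}$ if
\[
|g_{0}| > \sum_{\alpha \neq 0} |g_{\alpha}| e^{\alpha \cdot y} \; .
\]
Up to a monomial factor, this is what is called \emph{lopsided} in~\cite{Purbhoo}. If such a $g$ vanishes on $V \cap \torus$, then $y$ lies outside
the amoeba of $V$.

Purbhoo (\cite[Theorem~2]{Purbhoo}) proved the converse: every point outside the amoeba is excluded by some element of the ideal that defines $V$.
In this generality his theorem is stated without a degree bound. For one polynomial $p$ of degree $n$ and a point at distance $\eps$ from the amoeba, he showed
(\cite[Theorem~1]{Purbhoo}) that one may use the product of the $\ell^{m}$ polynomials obtained from $p$ by multiplying the variables by $\ell$th roots of unity, provided that
\[
\ell \eps \geq (m-1)\log \ell + \log \left( (m+3)2^{m+1}n \right) \; .
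\]
For fixed $n$ and $m \geq 2$, the degree of this product is of order $(\eps^{-1}\log(1/\eps))^{m}$. The same products are the basis of the algorithms
in~\cite{FMMW} and of degree bounds for sums of squares in~\cite{TW}.

We prove that degree
\begin{equation}
\label{rate}
\frac{1}{\eps} \left( \frac{k}{2} \log \frac{1}{\eps} + O \left( \log\log \frac{1}{\eps} \right) \right) \qquad (\eps \to 0)
\end{equation}
suffices for every algebraic set of dimension $k<m$, with an implied constant that is linear in the degree $D$ of the set and polynomial in $m$.
Thus the power of $1/\eps$ drops from $m$ to $1$, and the leading constant depends only on the dimension of $V$.
When $1 \leq k<D$, the constant $k/2$ and the order of the second term are both optimal. For finite sets, no logarithm is needed.
We also show that, for one polynomial and a polydisc centered at the origin, the same rate is attained by explicit multipliers. They are averages of members of a family that
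contains multipliers from~\cite{RS} and~\cite{Melman}.

Our main proof solves a $\bar{\partial}$-equation with a singular weight, a method that goes back to H\"ormander, Bombieri, and Skoda
(\cite{Hormander}, \cite{Bombieri}, \cite{Skoda}). Brownawell (\cite{Brownawell}) combined $L^{2}$ methods with Chow forms to bound the degrees in Hilbert's Nullstellensatz.
The idea of subtracting a local average from the weight is borrowed from interpolation theory (\cite{BO}, \cite{OSV}). Here the averaging scale varies
from point to point, which keeps the cost of the weight at $O(D/\eps)$ for fixed $m$. The term with $k/2$ then comes from the volume of the part of $V$ near the torus $\Log^{-1}(y)$.

Section~\ref{systems} treats algebraic sets and systems, Section~\ref{single} contains the explicit multipliers, and Section~\ref{lower} establishes the lower bounds.
Throughout, $C$ denotes a positive absolute constant that may change from one occurrence to the next, and $\|\cdot\|$ and $\dist$ denote the Euclidean norm and distance.

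\section{Multipliers for polynomial systems}
\label{systems}

Our main result allows multiplicities, which will be needed to pass from algebraic sets to ideals.

\begin{theorem}
\label{Theorem_main}
Let $Z_{1},\dots,Z_{s} \subset \C^{m}$ be irreducible algebraic varieties of dimension at most $k<m$ that meet $\torus$, let $\nu_{1},\dots,\nu_{s}$ be positive integers,
and set $V=\bigcup Z_{j}$ and $D=\sum \nu_{j} \deg Z_{j}$. Let $0<\eps \leq 1$ and $0<\eta \leq 1$, and let $y \in \R^{m}$ have distance at least $\eps$ from the amoeba of $V$.
Then there is a Laurent polynomial $g$ that is dominant at $y$, vanishes to order at least $\nu_{j}$ on $Z_{j} \cap \torus$ for every $j$, and satisfies
\begin{equation}
\label{mainbound}
\deg g \leq \frac{1}{\eps} \left( (1+\eta) \frac{k}{2} \log \frac{1}{\eps} + C m^{3} D \log \frac{2}{\eta} \right) \; .
\end{equation}
\end{theorem}

The choice $\eta=1$ gives the bound in the abstract, and $\eta=1/\log(1/\eps)$ gives~(\ref{rate}).
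We need two lemmas. The first provides a potential for a variety, together with a smoothing of that potential at every scale $e^{\tau}$.
By the \emph{Levi form} of $\varphi$ at a vector $v$ we mean $\sum \varphi_{z_{i}\bar{z}_{j}}v_{i}\bar{v}_{j}$.

\begin{lemma}
\label{Lemma_potential}
Let $Z \subset \C^{m}$ be irreducible, of dimension $\kappa<m$ and degree $d$. There exist a plurisubharmonic function $\psi$ on $\C^{m}$ and a smooth function $U$ on $\C^{m} \times \R$
with the following properties.
\newline {\bf (1)} $e^{2\psi} \leq \sum |f_{i}|^{2}$ for finitely many polynomials $f_{i}$ of degree at most $d$ that vanish on $Z$.
\newline {\bf (2)} $0 \leq U(z,\tau)-\psi(z) \leq d \log \left( 1+me^{2\tau}/\dist(z,Z)^{2} \right)$ for $z \notin Z$.
\newline {\bf (3)} $U(z,\mathrm{Re}\,\zeta)$ is plurisubharmonic in $(z,\zeta) \in \C^{m+1}$, and $0 \leq U_{\tau} \leq d$, $0 \leq U_{\tau\tau} \leq d$.
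\newline {\bf (4)} $U(\cdot,\tau)$ is Lipschitz with constant $d\sqrt{m}\,e^{-\tau}$, and its Levi form at $v$ is at most $\frac{1}{2}mde^{-2\tau}\|v\|^{2}$.
\end{lemma}
\prf
Let $F(\ell_{0},\dots,\ell_{\kappa})$ be the Chow form of the projective closure $\overline{Z}$ of $Z$ (\cite[Chapter~3, Section~2]{GKZ}).
It is a polynomial in the coefficients of $\kappa+1$ affine functions $\ell_{i}$, homogeneous of degree $d$ in each, and it vanishes exactly when their homogenizations have a common zero on $\overline{Z}$.
Applying a matrix $W$ to the vector $(\ell_{i})$ multiplies $F$ by $(\det W)^{d}$.

For a $(\kappa+1) \times m$ matrix $G$ with rows $G_{0},\dots,G_{\kappa}$ and for $b \in \C^{\kappa+1}$, let $f(G,b)$ be the value of $F$ at $\ell_{i}(w)=G_{i}w-b_{i}$.
Then $f(G,Gz)=0$ for $z \in Z$, and $|f(WG,Wb)|=|f(G,b)|$ for unitary $W$. Choosing $W$ so that $Wb$ is a multiple of $e_{0}=(1,0,\dots,0)$ shows that $f$ has degree at most $d$ in $b$.

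Fix $z \notin Z$. The hyperplanes through $z$ have no common point on $\overline{Z}$. Hence, for almost all $G_{1},\dots,G_{\kappa}$, the equations $G_{i}(w-z)=0$ $(1 \leq i \leq \kappa)$
cut out a finite subset of $\overline{Z}$ with no point at infinity. As a function of $\ell_{0}$, the form $F$ then splits into linear factors, so that
\begin{equation}
\label{product}
f(G,Gz+te_{0}) = \lambda \prod_{j=1}^{d} \left( G_{0}(a_{j}-z)-t \right) \; ,
\end{equation}
where $\lambda \neq 0$ and the points $a_{j} \in Z$ do not depend on $G_{0}$ or $t$.

Now let the entries of $G$ and of $\xi \in \C^{\kappa+1}$ be independent standard complex Gaussian variables, and define
\[
\psi(z) = \Ex \log |f(G,Gz)| \; , \qquad U(z,\tau) = \Ex \log |f(G,Gz+e^{\tau}\xi)| \; .
\]
The logarithm of the modulus of a nonzero polynomial is integrable against any nondegenerate Gaussian density. Therefore $\psi$ is finite off $Z$, and $U$ is smooth, being the integral of $\log|f|$
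against such a density with smooth parameters. Both $\psi$ and $U(z,\mathrm{Re}\,\zeta)=\Ex \log |f(G,Gz+e^{\zeta}\xi)|$ are averages of plurisubharmonic functions with locally uniform
integrable upper bounds, and so they are plurisubharmonic. Jensen's inequality gives $e^{2\psi(z)} \leq \Ex|f(G,Gz)|^{2}$, and part~(1) follows because distinct monomials in the entries of $G$ are orthogonal.

For a standard complex Gaussian variable $\gamma$ and $t \in \C$, set
\[
J(t) = \Ex \log \left| 1-\frac{t}{\gamma} \right| = \Ex \log^{+} \frac{|t|}{|\gamma|} = \int_{0}^{|t|} \left( 1-e^{-r^{2}} \right) \frac{dr}{r} \; .
\]
The last expression shows that
\[
0 \leq J(t) \leq \log(1+|t|^{2}) \; , \qquad \|\nabla J\| \leq 1 \; , \qquad J_{t\bar{t}} = \tfrac{1}{2}e^{-|t|^{2}} \leq \tfrac{1}{2} \; ,
\]
and that the first two derivatives of $\tau \mapsto J(e^{\tau}t)$ lie in $[0,1]$.
By unitary invariance, $\xi$ may be replaced by $\|\xi\|e_{0}$ in the definition of $U$. Averaging first over $G_{0}$, we obtain from~(\ref{product}) that, for $z \notin Z$,
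\[
U(z,\tau)-\psi(z) = \Ex \sum_{j=1}^{d} J \left( \frac{e^{\tau}\|\xi\|}{\|a_{j}-z\|} \right) \; .
\]
Since $\Ex\|\xi\|^{2}=\kappa+1 \leq m$, the concavity of the logarithm yields part~(2). The same formula gives the inequalities in part~(3) off $Z$, and hence everywhere by continuity.

For part~(4), fix $z$, $\tau$, and $v \neq 0$, and condition on $G$ and on the component of $\xi$ orthogonal to $Gv$. Then $f(G,Gz+e^{\tau}\xi)$ is almost surely a nonzero polynomial in the remaining
component of $\xi$, with at most $d$ zeros $t_{j}$. Replacing $z$ by $z+\zeta v$ translates that component, so that
\[
U(z+\zeta v,\tau)-U(z,\tau) = \Ex \sum_{j} \left( J(t_{j}-\zeta e^{-\tau}\|Gv\|)-J(t_{j}) \right) \; .
\]
Part~(4) now follows from the bounds on $\nabla J$ and $J_{t\bar{t}}$, because $\Ex\|Gv\|^{2} \leq m\|v\|^{2}$. \qed
\vskip 0.25cm

On $\torus$ we use the local coordinates $w_{j}=\log z_{j}=x_{j}+i\theta_{j}$, so that $x=\Log z$, and the measure $d\mu=dx\,d\theta$.

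\begin{lemma}
\label{Lemma_volume}
Let $Z$ be as in Lemma~\ref{Lemma_potential} and let $0<t \leq 1$. Then
\[
\mu \left\{ z : \xinf \leq t \, , \; \dist(z,Z) \leq t \right\} \leq (Cm)^{m} d \, t^{2m-\kappa} \; .
\]
\end{lemma}
\prf
The points of this set satisfy $\bigl||z_{i}|-1\bigr| \leq 2t$ for all $i$. Among the points $a \in Z$ with $\bigl||a_{i}|-1\bigr| \leq 3t$ for all $i$, choose a maximal $2t$-separated subset, say with $L$ elements.
The closed balls of radius $3t$ around them cover our set. The open balls of radius $t$ around them are disjoint and lie in $R^{m}$, where
$R=\{\zeta \in \C : \bigl||\zeta|-1\bigr| \leq 4t\}$ has area at most $25\pi t$.

We use two standard facts (\cite[Chapter~3]{Chirka}). By Lelong's inequality, each of the smaller balls meets $Z$ in $2\kappa$-dimensional volume at least $\pi^{\kappa}t^{2\kappa}/\kappa!$.
By Wirtinger's formula, the volume of $Z \cap R^{m}$ is the sum of the volumes of its projections, counted with multiplicity, on the $\kappa$-dimensional coordinate subspaces.
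These multiplicities are at most $d$ almost everywhere, so that
\[
L \, \frac{\pi^{\kappa}t^{2\kappa}}{\kappa!} \leq \binom{m}{\kappa} d \, (25\pi t)^{\kappa} \; , \qquad \text{and hence} \qquad L \leq (25m)^{\kappa} d \, t^{-\kappa} \; .
\]
A ball of radius $3t$ has Lebesgue measure at most $(9\pi)^{m}t^{2m}$, and the density of $\mu$ on our set is at most $e^{2m}$. \qed
\vskip 0.25cm

We will apply H\"ormander's theorem (\cite{Hormander}) in its version for K\"ahler manifolds and singular weights (\cite{Demailly}). On $\torus$, with the flat metric given by the coordinates $w$, it reads as follows.
Let $\varphi \not\equiv -\infty$ be plurisubharmonic, with Levi form at least $\lambda\|v\|^{2}$ in the sense of distributions, where $\lambda$ is a positive continuous function.
If $f$ is a $\bar{\partial}$-closed $(0,1)$-form for which the right-hand side below is finite, then $\bar{\partial}u=f$ has a solution with
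\begin{equation}
\label{hormander}
\int |u|^{2}e^{-\varphi} \, d\mu \leq 2 \int \|f\|^{2}\lambda^{-1}e^{-\varphi} \, d\mu \; .
\end{equation}

\noindent {\bf Proof of Theorem~\ref{Theorem_main}.}
After rescaling the variables, we may assume that $y=0$. Let $\psi_{j}$ and $U_{j}$ be the functions given by Lemma~\ref{Lemma_potential} for $Z_{j}$, and set
\[
\psi = m\sum_{j} \nu_{j}\psi_{j} \; , \quad U = m\sum_{j} \nu_{j}U_{j} \; , \quad E=mD \; , \quad \Lambda=m^{3}D\log \frac{2}{\eta} \; , \quad \delta=\frac{\eta\eps}{20} \; .
\]
Parts (2)--(4) of that lemma hold for $\psi$ and $U$, with $V$ and $E$ in place of $Z$ and $d$. By adding the same constant to $\psi$ and $U$, we arrange that $U(0,0)=21mE$.

\vskip 0.15cm
\noindent \emph{Step 1: the weight.} Define
\[
S = \left( \eps^{2}+\|x\|^{2} \right)^{1/2} \; , \qquad \Theta = 2 \left( \frac{S}{\eps}-1 \right) - \log \frac{S}{\eps} \; .
\]
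With $P=xx^{T}/S^{2} \leq I$, we have $\Hess S=(I-P)/S$ and $\Hess \log S=(I-2P)/S^{2}$. Since $S \geq \eps$, it follows that
\begin{equation}
\label{theta}
\Hess \Theta \geq \frac{I}{S^{2}} \qquad \text{and} \qquad 0 \leq \log \frac{S}{\eps} \leq \frac{S}{\eps}-1 \leq \Theta \leq \frac{2\sqrt{m}\,\xinf}{\eps} \; .
\end{equation}
Note that, in the coordinates $w$, the Levi form of a function of $x$ is one quarter of its Hessian.

Let $U^{*}(z)=U(z,\log S)$. By the chain rule, the Levi form of $U^{*}$ at $v$, in the coordinates $w$, is the sum of two terms. One is the Levi form of $U(z,\mathrm{Re}\,\zeta)$ at the vector
$(v',\, v \cdot \nabla \log S)$, where $v'_{i}=z_{i}v_{i}$. The other is $\frac{1}{4}U_{\tau} \, (\Hess \log S)(v,\bar{v})$.
A positive semidefinite form $Q$ satisfies $Q(a+b) \leq 2Q(a)+2Q(b)$, and $\|\nabla \log S\| \leq 1/S$. For $\xinf \leq 3$, parts (3) and (4) of Lemma~\ref{Lemma_potential} therefore bound the Levi form of $U^{*}$ by
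\[
\left( e^{6}mE+\frac{E}{2}+\frac{E}{4} \right) \frac{\|v\|^{2}}{S^{2}} \leq 500\,mE \, \frac{\|v\|^{2}}{S^{2}} \; .
\]
With $A=2000\,mE$, the function $A\Theta-U^{*}$ is thus plurisubharmonic for $\xinf<3$.

On the shell $2 \leq \xinf \leq 3$ we have $0 \leq \log S \leq 2m$ and $\|z\| \leq 21\sqrt{m}$, so that the same two parts of the lemma give $0 \leq U^{*} \leq 44mE$ there. Set
\[
H = \left\{
\begin{array}{ll}
-U^{*} & \text{if $\xinf \leq 2$} \; , \\
\max \left\{ -U^{*} , \; 1+A(\xinf-3) \right\} & \text{if $2<\xinf<3$} \; , \\
1+A(\xinf-3) & \text{if $\xinf \geq 3$} \; .
\end{array}
\right.
\]
The maximum equals its first entry near the inner boundary of the shell and its second entry near the outer boundary. Hence $H$ is continuous and $H+A\Theta$ is plurisubharmonic on $\torus$.
For a number $M>0$ to be chosen at the end, let
\[
\Phi = \psi+H+(A+2)\Theta+M\xinf \; .
\]
By~(\ref{theta}), the Levi form of $2\Phi$ is at least $\|v\|^{2}/S^{2}$. By~(\ref{theta}) and Lemma~\ref{Lemma_potential}(1),
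\begin{equation}
\label{growth}
\Phi \leq N\xinf+O(1) \; , \quad \text{where} \quad N = M+E+A+\frac{2\sqrt{m}(A+2)}{\eps} \leq M+\frac{C\Lambda}{\eps} \; .
\end{equation}

\noindent \emph{Step 2: the $\bar{\partial}$-equation.} The function
\[
\chi = \min \left\{ 1 , \; \left( \dist(z,V)/\delta-1 \right)^{+} , \; (2-\xinf)^{+} \right\}
\]
has compact support, vanishes near $V$, and is Lipschitz with $\|\bar{\partial}\chi\| \leq e^{2}/\delta$. The form $\bar{\partial}\chi$ is supported in the set $K$ of all points
that satisfy $\xinf \leq 2$, $\dist(z,V) \geq \delta$, and at least one of the conditions $\dist(z,V) \leq 2\delta$ and $\xinf \geq 1$.

If $\xinf \leq 1$ and $\dist(z,V) \leq 2\delta$, then some $a \in V$ satisfies $|a_{i}/z_{i}-1| \leq 2e\delta<0.3$ for all $i$, so that $\|\Log a-x\|_{\infty} \leq 9\delta$. Since $\|\Log a\|_{\infty} \geq \eps$ and $\eps \leq 1$, we conclude that
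\[
\xinf \geq \eps-9\delta \;\; \text{on $K$} \; , \qquad \chi=1 \;\; \text{on $T=\{z : \xinf<\delta\}$} \; .
\]
For every $t \geq \eps$, the part of $K$ where $\xinf \leq t$ has measure at most $(Cm)^{m}Dt^{2m-k}$. This follows from Lemma~\ref{Lemma_volume} when $t<1$ and from $\mu(K) \leq (8\pi)^{m}$ when $t \geq 1$.
Because $\Theta \geq \xinf/\eps-1$,
\begin{equation}
\label{integral}
\int_{K} e^{-\Theta} \, d\mu \leq \sum_{j=1}^{\infty} e^{2-j}(Cm)^{m}D(j\eps)^{2m-k} \leq e^{C\Lambda}\eps^{2m-k} \; .
\end{equation}
On $K$, Lemma~\ref{Lemma_potential}(2) gives $e^{-2(\psi+H)} \leq (2mS^{2}/\delta^{2})^{2E}$, while $S/\delta \leq (20/\eta)e^{\Theta}$ by~(\ref{theta}). Consequently, on $K$,
\[
\|\bar{\partial}\chi\|^{2}S^{2}e^{-2\Phi} \leq \left( \frac{Cm}{\eta} \right)^{4E+2} e^{(4E+2)\Theta-2(A+2)\Theta} \, e^{-2M(\eps-9\delta)} \leq e^{C\Lambda}e^{-\Theta}e^{-2M(\eps-9\delta)} \; .
\]
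By~(\ref{hormander}) and~(\ref{integral}), there is a function $u$ with $\bar{\partial}u=\bar{\partial}\chi$ and
\begin{equation}
\label{solution}
\int |u|^{2}e^{-2\Phi} \, d\mu \leq e^{C\Lambda}\eps^{2m-k}e^{-2M(\eps-9\delta)} \; .
\end{equation}
The function $g=\chi-u$ is holomorphic on $\torus$. We write its Laurent series as $\sum g_{\alpha}z^{\alpha}$.

\vskip 0.15cm
\noindent \emph{Step 3: the degree and the zeros of $g$.} For $\xinf>2$ we have $g=-u$. From~(\ref{growth}), (\ref{solution}), and Parseval's identity,
\[
\sum_{\alpha} |g_{\alpha}|^{2} \int_{\xinf>2} e^{2\alpha \cdot x-2N\xinf} \, dx < \infty \; .
\]
The integral diverges when $|\alpha|>N$, so that $g$ is a Laurent polynomial of degree at most $N$.

Near a smooth point of $Z_{j} \cap \torus$ we also have $g=-u$, and $\Phi \leq m\nu_{j}\log \dist(z,Z_{j})+O(1)$ by Lemma~\ref{Lemma_potential}(1).
Choose local coordinates $(z',z'')$ in which $Z_{j}$ is given by $z''=0$, where $z'' \in \C^{m'}$ and $m' \leq m$. Then $|g|^{2}\|z''\|^{-2m\nu_{j}}$ is locally integrable.
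The homogeneous components of $g$ with respect to $z''$ are mutually orthogonal, and a nonzero component of degree $\ell$ contributes a positive multiple of
$\int_{0}^{r_{0}} r^{2\ell+2m'-1-2m\nu_{j}} \, dr$ for some $r_{0}>0$. This forces $\ell>m\nu_{j}-m' \geq \nu_{j}-1$. Thus $g$ vanishes to order at least $\nu_{j}$ at the smooth points of $Z_{j} \cap \torus$ and, by continuity, at all of its points.

\vskip 0.15cm
\noindent \emph{Step 4: dominance.} Write $1-g=\sum c_{\alpha}z^{\alpha}$. On $T$ we have $u=1-g$ and $\psi+H=\psi-U^{*} \leq 0$, so that $\Phi \leq C\Lambda+M\delta$ by~(\ref{theta}). Hence~(\ref{solution}) gives
\[
(2\pi)^{m} \sum_{\alpha} |c_{\alpha}|^{2} \prod_{i=1}^{m} \beta(\alpha_{i}) = \int_{T} |1-g|^{2} \, d\mu \leq e^{C\Lambda}\eps^{2m-k}e^{-2M(\eps-10\delta)} \; ,
\]
where $\beta(j)=\int_{-\delta}^{\delta} e^{2jt} \, dt \geq 2\delta \left( 1+\frac{2}{3}j^{2}\delta^{2} \right)$. Since $\sum_{j \in \Z} 1/\beta(j) \leq C/\delta^{2}$, the Cauchy--Schwarz inequality yields
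\[
\Bigl( \sum_{\alpha} |c_{\alpha}| \Bigr)^{2} \leq e^{C_{1}\Lambda} \, \eps^{-k} \, e^{-M\eps(2-\eta)}
\]
for an absolute constant $C_{1}$, independent of $M$. We now choose $M$ by
\[
M\eps = (1+\eta)\frac{k}{2}\log \frac{1}{\eps}+(C_{1}+1)\Lambda \; .
\]
As $(1+\eta)(2-\eta) \geq 2$ and $2-\eta \geq 1$, we obtain $\sum |c_{\alpha}|<1$. Therefore $|g_{0}| \geq 1-|c_{0}|>\sum_{\alpha \neq 0}|g_{\alpha}|$, and~(\ref{mainbound}) follows from~(\ref{growth}). \qed
\vskip 0.25cm

For a single polynomial $p$ of degree $n$, applying the theorem to its irreducible factors other than the variables gives a dominant multiple $g=qp$, with $D \leq n$. For a system we have the following.

\begin{corollary}
\label{Corollary_systems}
Let $p_{1},\dots,p_{s}$ be nonzero polynomials in $m$ variables of degree at most $n$, whose common zeros in $\torus$ form a nonempty set of dimension $k$.
Let $0<\eps,\eta \leq 1$, and let $y$ have distance at least $\eps$ from the amoeba of that set.
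Then there are Laurent polynomials $q_{j}$ such that $g=\sum q_{j}p_{j}$ is dominant at $y$ and satisfies~(\ref{mainbound}) with $D=(m+1)n^{m}$. Moreover, $\deg q_{j} \leq (2m+1)(\deg g+D)$.
\end{corollary}
\prf
Let $P_{j}=z_{0}^{n}p_{j}(z/z_{0})$. Ein and Lazarsfeld (\cite[Theorem and Example~1 of the Introduction]{EL}) proved that the projective zero set of these forms is a union of irreducible varieties $Z_{i}$,
carrying positive integers $r_{i}$ with $\sum r_{i}\deg Z_{i} \leq n^{m}$, such that the following holds. Every form of degree greater than $(m+1)(n-1)$ that vanishes to order at least $(m+1)r_{i}$ on each $Z_{i}$
belongs to the ideal generated by the $P_{j}$.

Apply Theorem~\ref{Theorem_main} to those $Z_{i}$ that meet $\torus$, with $\nu_{i}=(m+1)r_{i}$, and set $L=\deg g+D$.
Then $(z_{0}z_{1} \cdots z_{m})^{L}g(z/z_{0})$ is a form of degree $(m+1)L$ that is divisible by $(z_{0}z_{1} \cdots z_{m})^{D}$.
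It therefore also vanishes to the required order on the remaining $Z_{i}$, which lie in coordinate hyperplanes, and so it equals $\sum Q_{j}P_{j}$ for forms $Q_{j}$ of degree $(m+1)L-n$.
We take $q_{j}=Q_{j}(1,z)/(z_{1} \cdots z_{m})^{L}$. \qed
\vskip 0.25cm

\noindent {\bf Remarks.}
\begin{itemize}
\item
The bounds involve neither the size of the coefficients nor the singularities of $V$.
\item
For fixed $V$ of dimension $k \geq 1$, the points that cannot be excluded in degree $N$ lie within $\left( \frac{k}{2}+o(1) \right) N^{-1}\log N$ of the amoeba. For $k=0$ they lie within $O(1/N)$ of it.
\item
Unlike Purbhoo's products, our $g$ depends on $y$ and is not given by a formula. For multipliers of bounded degree, however, finding a dominant $\sum q_{j}p_{j}$ is a convex problem:
normalize $g_{0}=1$ and minimize $\sum_{\alpha \neq 0}|g_{\alpha}|e^{\alpha \cdot y}$.
\item
We do not claim that the factor $m^{3}$ in~(\ref{mainbound}), or the bound on $\deg q_{j}$, is optimal.
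\end{itemize}

\section{Multipliers for a single polynomial}
\label{single}

For one polynomial and a polydisc centered at the origin, we can give explicit multipliers with explicit constants.
Let $p$ be a nonconstant polynomial in $m$ variables with $p(0)=1$, and write $\|g\|_{t}=\sum |g_{\alpha}|t^{|\alpha|}$.
The \emph{inner Cauchy radius} $\sigma[p]$ is the positive number $t$ for which $\|p-1\|_{t}=1$. It is a lower bound for
\[
r[p] = \min \left\{ \|z\|_{\infty} : p(z)=0 \right\} \; ,
\]
so that improving it means increasing it. When $m=1$, it is the reciprocal of the Cauchy radius of the reversed polynomial.

Expand $1/p=\sum_{j \geq 0}h_{j}$ at the origin, with $h_{j}$ homogeneous of degree $j$, and set $q_{d}=h_{0}+\dots+h_{d}$.
If $m=1$ and the first two nonconstant terms of $p$ have degrees $\kappa$ and $\kappa+\ell$, then, after reversal, $q_{\kappa}$ is the multiplier of~\cite{RS} and $q_{\kappa+\min\{\kappa,\ell\}}$ is the one recommended in~\cite{Melman}.
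We use a weighted average of the $q_{d}$.

\begin{theorem}
\label{Theorem_single}
Let $p$ be a nonconstant polynomial in $m$ variables of degree at most $n$ with $p(0)=1$, and let $b \geq 1$ and $N \geq nb$ be integers. Define
\[
\sum_{d} \pi_{d}u^{d} = u^{N-nb} \left( \frac{1+u+\dots+u^{b-1}}{b} \right)^{n} \; , \qquad q=\sum_{d} \pi_{d}q_{d} \; .
\]
Then $q(0)=1$, $\deg qp \leq N$, and we have the following.
\newline {\bf (1)} $\sigma[p] \leq \sigma[qp] \leq r[p]$.
\newline {\bf (2)} $\displaystyle \log \frac{r[p]}{\sigma[qp]} \leq \frac{1}{N-nb+1} \left( \frac{1}{2}\log \binom{N+m-1}{m-1}+n\log(2e)+(n-1)\log \frac{2N}{nb} \right)$.
\end{theorem}
\prf
The numbers $\pi_{d}$ are nonnegative, sum to $1$, and vanish unless $N-nb \leq d \leq N-n$. This gives $q(0)=1$ and the degree bound.

The polynomial $R_{d}=1-q_{d}p=\bigl( \sum_{j>d}h_{j} \bigr)p$ has no terms of degree $d$ or less, and its homogeneous part of degree $d+1$ is $h_{d+1}$. Moreover,
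\[
R_{d+1} = (R_{d}-h_{d+1})+h_{d+1}(1-p) \; .
\]
For $t=\sigma[p]$, the first term on the right has norm $\|R_{d}\|_{t}-\|h_{d+1}\|_{t}$ and the second has norm at most $\|h_{d+1}\|_{t}$.
Hence $\|R_{d}\|_{t} \leq \|R_{0}\|_{t}=1$ for all $d$, and $\|1-qp\|_{t} \leq 1$ by convexity. This proves the first inequality in part~(1). The second holds because every zero of $p$ is a zero of $qp$.

For part~(2), we scale so that $r[p]=1$. With $\omega_{j}=\sum_{d \geq j}\pi_{d}$, we have $q=\sum \omega_{j}h_{j}$ and
\[
qp = 1+\sum_{j=N-nb+1}^{N} g_{j} \; ,
\]
where $g_{j}$ is homogeneous of degree $j$. Fix $z$ with $|z_{i}|=1$ for all $i$. Then $p(\zeta z)=\prod_{i=1}^{n}(1-\lambda_{i}\zeta)$ with $|\lambda_{i}| \leq 1$, and
\[
\frac{p(\zeta z)}{p(u\zeta z)} = \prod_{i=1}^{n} \left( 1+\frac{(u-1)\lambda_{i}\zeta}{1-\lambda_{i}u\zeta} \right) \; .
\]
For $j \geq 1$, the coefficient of $\zeta^{j}$ on the right is
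\[
\sum_{\ell=1}^{\min\{n,j\}} c_{j\ell} \, (u-1)^{\ell}u^{j-\ell} \; , \qquad \text{with} \qquad |c_{j\ell}| \leq \binom{n}{\ell}\binom{j-1}{\ell-1} \; .
\]
The linear map $u^{i} \mapsto \omega_{i}$ sends the coefficient of $\zeta^{j}$ on the left to $g_{j}(z)$. Therefore
$g_{j}(z)=\sum_{\ell} c_{j\ell} \nabla^{\ell}\omega_{j}$, where $\nabla\omega_{j}=\omega_{j}-\omega_{j-1}=-\pi_{j-1}$.
Up to sign, the numbers $\nabla^{\ell}\omega_{j}$ are the coefficients of
\[
u(1-u)^{\ell-1}\sum_{d}\pi_{d}u^{d} = u^{N-nb+1} \left( \frac{1-u^{b}}{b} \right)^{\ell-1} \left( \frac{1+u+\dots+u^{b-1}}{b} \right)^{n-\ell+1} \; ,
\]
so that $\sum_{j}|\nabla^{\ell}\omega_{j}| \leq (2/b)^{\ell-1}$. Using $n^{\ell-1}/(\ell-1)! \leq e^{n}$ and $N \geq nb$, we find
\[
\sum_{j=N-nb+1}^{N} \, \max_{|z_{i}|=1}|g_{j}(z)| \leq \sum_{\ell=1}^{n}\binom{n}{\ell}\frac{(2N/b)^{\ell-1}}{(\ell-1)!} \leq (2e)^{n} \left( \frac{2N}{nb} \right)^{n-1} \; .
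\]
Each $g_{j}$ has at most $\binom{N+m-1}{m-1}$ terms. The Cauchy--Schwarz inequality and Parseval's identity, used as in estimates of the Bohr radius (\cite{BK}), now give for $0<t \leq 1$ that
\[
\|qp-1\|_{t} \leq t^{N-nb+1} \binom{N+m-1}{m-1}^{1/2} (2e)^{n} \left( \frac{2N}{nb} \right)^{n-1} \; .
\]
Part~(2) follows by choosing $t$ so that the right-hand side equals $1$. \qed
\vskip 0.25cm

Two choices of $b$ are useful. If $N \geq 2n$ and $b=\lfloor N/(2n) \rfloor$, then $N/4 \leq nb \leq N/2$, and since $2\log(16e)<8$,
\begin{equation}
\label{uniform}
N\log \frac{r[p]}{\sigma[qp]} \leq 8n+\log \binom{N+m-1}{m-1} \; .
\end{equation}
If $m$ and $n$ are fixed and $b=\lceil N/(n\log N) \rceil$, then, as $N \to \infty$,
\begin{equation}
\label{asymptotic}
N\log \frac{r[p]}{\sigma[qp]} \leq \frac{m-1}{2}\log N+(n-1)\log\log N+O(1) \; .
\end{equation}

\noindent {\bf Remarks.}
\begin{itemize}
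\item
Let $P$ be a square matrix polynomial with $P(0)=I$ and nonconstant determinant. Define $\sigma[P]$ with an induced matrix norm in place of the modulus, and set $r[P]=r[\det P]$.
Then part~(1) holds with the same proof.
\item
For such a $P$, the left multiplier $q \, \mathrm{adj}\,P$, with $q$ constructed from $\det P$, satisfies the estimate in part~(2), where $n$ now bounds the degree of $\det P$.
\end{itemize}

\noindent {\bf Example.} Let $m=1$ and $p=(1-z)^{2}$, so that $r[p]=1$ and $\sigma[p] \approx 0.414$. The quadratic multiplier of~\cite{Melman} gives $1-4z^{3}+3z^{4}$, with inner Cauchy radius approximately $0.560$.
Theorem~\ref{Theorem_single} with $n=b=2$ and $N=4$ gives the quadratic $q=1+\frac{3}{2}z+\frac{3}{4}z^{2}$, for which $qp=1-\frac{1}{2}z-\frac{5}{4}z^{2}+\frac{3}{4}z^{4}$ and $\sigma[qp] \approx 0.654$.

\section{Lower bounds for all multipliers}
\label{lower}

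For $k \geq 1$, let $B(\zeta)=(2\zeta-1)/(2-\zeta)$ and consider the following polynomial of degree $k+1$ in $k+1$ variables:
\[
f_{k}(z) = \left( 1-z_{k+1}\prod_{i=1}^{k}B(z_{i}) \right) \prod_{i=1}^{k} \left( 1-\frac{z_{i}}{2} \right) \; .
\]
Since $B$ preserves both the unit disc and the unit circle, $f_{k}$ has no zeros in the open unit polydisc, but it has a $k$-dimensional real manifold of zeros on the unit torus.
In particular, $r[f_{k}]=1$, and the point $(-\eps,\dots,-\eps)$ has distance exactly $\eps$ from its amoeba.
The curvature of that manifold is responsible for the logarithm in~(\ref{rate}). The same mechanism underlies Kahane's estimates for the Fourier coefficients of powers of unimodular functions (\cite{Kahane}).

\begin{theorem}
\label{Theorem_lower}
There is an absolute constant $c \in (0,1]$ with the following properties for every integer $N \geq 1$.
\newline {\bf (1)} If $k \geq 1$ and $0<\eps \leq \frac{k}{2N}\log \left( 1+\frac{cN}{k} \right)$, then no Laurent polynomial of degree at most $N$ that vanishes at the zeros of $f_{k}$ in $(\C^{*})^{k+1}$ is dominant at $(-\eps,\dots,-\eps)$.
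\newline {\bf (2)} If $D \geq 2$ and $0<\eps<(D-1)/N$, then no Laurent polynomial in one variable of degree at most $N$ that is divisible by $\prod_{\ell=0}^{D-1}(z-e^{\ell\beta})$ is dominant at $-\eps$,
provided that $\beta \geq 0$ is sufficiently small.
\end{theorem}
\prf
In each case we construct numbers $s_{\alpha}$ with $s_{0}=1$ and $|s_{\alpha}| \leq e^{\alpha \cdot y}$ for $|\alpha| \leq N$, where $y$ is the point in question, such that $\sum g_{\alpha}s_{\alpha}=0$ for every $g$ under consideration.
This rules out dominance.

For part~(1), define, for integers $j$ and $\ell$,
\[
I(j,\ell) = \frac{1}{\pi}\int_{0}^{2\pi} e^{ij\theta}B(e^{i\theta})^{-\ell}\sin^{2}\theta \, d\theta \; , \qquad s_{\alpha}=\prod_{i=1}^{k}I(\alpha_{i},\alpha_{k+1}) \; .
\]
The $s_{\alpha}$ are the moments of a probability measure on the zeros of $f_{k}$ in the unit torus, so that only their size needs to be checked.

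Write $B(e^{i\theta})=e^{i\phi(\theta)}$. Then $\phi'=3/(5-4\cos\theta)$ and $|\phi''| \geq |\sin\theta|/7$.
Van der Corput's lemma (\cite[Chapter~VIII, Section~1.2]{Stein}) states that the integral of $e^{iF}$ over an interval has modulus at most $8\lambda^{-1/2}$ if $F$ is real and $|F''| \geq \lambda$ there.
We write $\sin^{2}\theta=\int_{0}^{|\sin\theta|}2t \, dt$ and apply the lemma on the two arcs where $|\sin\theta|>t$. For $\ell \neq 0$ this gives
\begin{equation}
\label{corput}
|I(j,\ell)| \leq \frac{1}{\pi}\int_{0}^{1} 32\,t \left( \frac{|\ell|t}{7} \right)^{-1/2} dt \leq C|\ell|^{-1/2} \; .
\end{equation}
Next, $2\sin^{2}\theta=1-(\zeta^{2}+\zeta^{-2})/2$ for $\zeta=e^{i\theta}$. When $j \geq 0$, we move the contour to $|\zeta|=2/3$, where $1/4 \leq |B| \leq 1$. Together with $I(-j,-\ell)=\overline{I(j,\ell)}$, this shows that
\begin{equation}
\label{contour}
|I(j,\ell)| \leq 3 \, (2/3)^{|j|} \, 4^{|\ell|} \leq 3 \, (2/3)^{|j|-4|\ell|} \; .
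\end{equation}
If $(j,\ell) \neq (0,0)$, then $\zeta^{j}B^{-\ell}$ is not constant, so that $|I(j,\ell)|<1$. By~(\ref{corput}) and~(\ref{contour}), $I(j,\ell) \to 0$ as $|j|+|\ell| \to \infty$, and hence these values are bounded away from $1$.
Combining this with~(\ref{corput}) and~(\ref{contour}), we obtain an absolute constant $c_{0} \in (0,1]$ such that, for all $j$ and $\ell$,
\[
|I(j,\ell)| \leq (1+c_{0}|\ell|)^{-1/2} \qquad \text{and} \qquad |I(j,\ell)| \leq e^{-c_{0}(|j|-4|\ell|)} \; .
\]
If $|\alpha| \leq 10k|\alpha_{k+1}|$, we use the first bound for every factor of $s_{\alpha}$. Otherwise the second gives
$|s_{\alpha}| \leq e^{-c_{0}(|\alpha|-5k|\alpha_{k+1}|)} \leq e^{-c_{0}|\alpha|/2}$. In both cases, with $c=c_{0}/10$,
\[
|s_{\alpha}| \leq \left( 1+\frac{c|\alpha|}{k} \right)^{-k/2} \; .
\]
For $|\alpha| \leq N$, the concavity of the logarithm and the assumption on $\eps$ now imply that $|s_{\alpha}| \leq e^{-\eps|\alpha|} \leq e^{\alpha \cdot y}$.

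For part~(2), let
\[
s_{j} = \left( 1-\frac{\eps}{D-1} \cdot \frac{e^{\beta j}-1}{\beta} \right)^{D-1} \; ,
\]
where $(e^{\beta j}-1)/\beta$ means $j$ if $\beta=0$. This is a linear combination of the sequences $e^{\ell\beta j}$ $(0 \leq \ell<D)$ when $\beta>0$, and a polynomial in $j$ of degree $D-1$ when $\beta=0$.
Hence $\sum g_{j}s_{j}=0$. For small $\beta$, the expression in parentheses is positive for $|j| \leq N$, and since $(e^{\beta j}-1)/\beta \geq j$, we have $0 \leq s_{j} \leq e^{-\eps j}$. \qed
\vskip 0.25cm

We finish by comparing the upper and lower bounds. Consider all algebraic sets $V \subset \C^{m}$ of dimension at most $k$ whose components have total degree at most $D$, and all points $y$ at distance at least $\eps$ from their amoebas.
Let $N^{*}=N^{*}(m,k,D,\eps)$ be the least $N$ such that, for every such $V$ and $y$, some Laurent polynomial of degree at most $N$ vanishes on $V \cap \torus$ and is dominant at $y$. Let also
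\[
\Gamma = \Gamma(m,n,N) = \sup_{p} \, \inf_{q} \, \log \frac{r[p]}{\sigma[qp]} \; ,
\]
where $p$ is as in Theorem~\ref{Theorem_single} and $q$ ranges over all polynomials with $q(0)=1$ and $\deg qp \leq N$.

\begin{corollary}
\label{Corollary_sharp}
{\bf (1)} Let $0 \leq k<m$, $D \geq \max\{2,k+1\}$, and $0<\eps \leq e^{-2/c}$, with $c$ as in Theorem~\ref{Theorem_lower}. Then
\[
\frac{1}{4} \left( D+k\log \frac{1}{\eps} \right) \leq \eps N^{*} \leq Cm^{3}D+k\log \frac{1}{\eps} \; .
\]
{\bf (2)} For fixed $m>k \geq 1$ and $D>k$, and all sufficiently small $\eps$, the difference $\eps N^{*}-\frac{k}{2}\log \frac{1}{\eps}$ lies between two positive constant multiples of $\log\log \frac{1}{\eps}$.
\newline {\bf (3)} For $n \geq m \geq 2$ and $N \geq 2n$, the ratio of $N\Gamma$ to $n+(m-1)\log \frac{N}{m-1}$ lies between two positive absolute constants.
For fixed $n \geq m \geq 2$, we have $N\Gamma \sim \frac{m-1}{2}\log N$ as $N \to \infty$.
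\end{corollary}
\prf
The upper bounds in parts (1) and (2) follow from Theorem~\ref{Theorem_main} with $\eta=1$ and $\eta=1/\log(1/\eps)$, respectively.
For the lower bounds, we embed the examples of Theorem~\ref{Theorem_lower} in $\C^{m}$ by setting the additional coordinates equal to $1$ on $V$ and equal to $0$ in $y$.
Substituting $1$ for those variables preserves dominance and does not raise the degree.
Part~(2) of that theorem, with $\beta>0$, then gives $\eps N^{*} \geq D-1 \geq D/2$.

If $k \geq 1$, part~(1) of that theorem shows that $t=N^{*}/k$ satisfies $2\eps t>\log(1+ct)$. The number $t_{0}=\frac{1}{2\eps}\log \frac{1}{\eps}$ satisfies $ct_{0} \geq 1/\eps$, and hence $\log(1+ct_{0}) \geq 2\eps t_{0}$.
Because $\log(1+ct)/t$ decreases, it follows that $t>t_{0}$, and so
\[
\eps N^{*} > \frac{k}{2}\log(ct_{0}) = \frac{k}{2}\log \frac{1}{\eps}+\frac{k}{2}\log \left( \frac{c}{2}\log \frac{1}{\eps} \right) \geq \frac{k}{2}\log \frac{1}{\eps} \; .
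\]
This proves parts (1) and (2).

For part~(3), set $k=m-1$. If $\sigma[qp]>e^{-\eps}$, then $qp$ is dominant at $(-\eps,\dots,-\eps)$. We apply Theorem~\ref{Theorem_lower} to $p=f_{k}$ and, after setting $z_{2}=\dots=z_{m}=0$, to $p=(1-z_{1})^{n}$. This gives
\[
N\Gamma \geq \max \left\{ \frac{k}{2}\log \left( 1+\frac{cN}{k} \right) , \; n-1 \right\} \; .
\]
Since $k \leq n-1$, it follows that $n+k\log(N/k) \leq (4+\log(1/c))N\Gamma$. In the other direction, (\ref{uniform}) and $\binom{N+k}{k} \leq (2eN/k)^{k}$ give $N\Gamma \leq 10n+k\log(N/k)$.
The asymptotic formula follows from the last display and~(\ref{asymptotic}). \qed

\end{document}
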